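# Sample Limits of Derivative-Free Data-Driven Control under Irregular Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free design of Bosso, Borghesi, Iannelli, Notarstefano, and Teel stabilizes a single-input single-output plant of order $n$ whenever a batch of sampled filter data has rank $3n+1$. This paper studies how many noise-free samples an experiment fixed in advance needs to guarantee this for all minimal plants of order $n\ge2$ and all initial states, with no bound on the plant bandwidth. For any $5n+1$ sampling instants, the first at time zero, almost every multisine with enough harmonics succeeds. If the nonzero instants are rationally independent, this number is exact for almost every such multisine. Moreover, no input at all can then guarantee the rank condition with fewer than $5n-1$ samples, or feasibility of the design with fewer than $5n-2$. Corresponding bounds are proved for state feedback and for multivariable plants with uniform observability index. For unfiltered output samples at random instants and a multisine with at least $n$ sinusoids, exactly $6n$ samples are needed to guarantee a linear time-invariant stabilizer, whatever method is used.

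## I. Introduction

Direct data-driven methods replace the plant model by a matrix of measurements, and their guarantees usually rest on the rank of this matrix [1]. Since the plant is unknown, the experiment should produce the required rank for every plant under consideration. In discrete time, persistency of excitation is sufficient [2] and necessary [3] for this purpose. For a system with $L$ states and $m$ inputs, it takes $(m+1)L+m$ samples. Shortest experiments for robust stabilization are determined in [4].

In continuous time, Bosso et al. [5] avoid differentiation by sampling low-pass filters of the measured signals and solving a linear matrix inequality (LMI). Multivariable extensions appear in [6], [7]. These works assume a rank condition, and [5] lists the question of enforcing it as future work. The available guarantees restrict the sampling in a way that depends on the plant or on the data. The period is small in [8] and non-pathological in [9], [10]. The closest result is due to Possieri [11]. For a related single-input single-output (SISO) batch, it shows that $8n+4$ periodic samples suffice under plant-dependent conditions on the period and on the filter.

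Irregular sampling is a classical remedy for aliasing [12], and it is allowed in [6], [7]. Its benefits can be estimated by counting parameters. For instance, $2r+1$ generic measurements identify an analytic model with $r$ parameters [13], [14]. Such counts are upper bounds. They do not say whether linear plants need that many samples, or whether a well-chosen input can do much better.

This paper shows that the parameter count is essentially unavoidable when the instants are rationally independent. In the SISO case, $5n+1$ samples suffice at arbitrary instants. At rationally independent instants, no input can save more than two of them while guaranteeing the rank condition. The obstruction is a single resonant mode. Its samples can imitate any vector, so it can cancel the response of all other modes, and each remaining pole then absorbs one more sample. The same mechanism yields a bound for arbitrary methods based on output samples.

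Section II formulates the problem. Section III studies responses that the samples cannot detect. Sections IV and V apply these results to filtered data and to output data. Section VI revisits the examples of [5], and Section VII closes the paper.

*Notation:* $D=\mathrm d/\mathrm dt$, and $\mathrm i$ is the imaginary unit. A matrix has *full rank* if its rank equals the smaller of its dimensions. "Almost every" (a.e.) refers to Lebesgue measure. We often use that a real-analytic matrix function on a connected open set attains its maximal rank a.e.

## II. Problem Statement and Preliminaries

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $n=p\nu\ge2$ for an integer $\nu$.

**Assumption 1.** The pair $(A,B)$ is controllable and $\operatorname{col}(C,CA,\dots,CA^{\nu-1})$ is nonsingular.

This covers minimal SISO plants ($\nu=n$) and state feedback ($\nu=1$, $C=I_n$).

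An *experiment* consists of an integrable input $u:[0,T]\to\mathbb R^m$ and a *schedule*
$$0=t_0<t_1<\dots<t_{N-1}\le T,\qquad N\ge2.$$
The schedule is *incommensurate* if $t_1,\dots,t_{N-1}$ are linearly independent over $\mathbb Q$. Almost every schedule is incommensurate. For a signal $g$, let $[g]$ be the matrix with rows $g(t_0)^\top,\dots,g(t_{N-1})^\top$.

Fix $\Lambda=\operatorname{diag}(-\lambda_1,\dots,-\lambda_\nu)$ with distinct $\lambda_j>0$, and $\ell\in\mathbb R^\nu$ with nonzero entries. Following [5], [6], the data are processed by
$$\dot{\hat\zeta}=(I_{p+m}\otimes\Lambda)\hat\zeta+(I_{p+m}\otimes\ell)\begin{bmatrix}y\\u\end{bmatrix},\qquad \dot\chi=\Lambda\chi,\tag{2}$$
with $\hat\zeta(0)=0$ and $\chi(0)=\operatorname{col}(1,\dots,1)$. Write $\hat\zeta=\operatorname{col}(\zeta_y,\zeta_u)$ and define the batches
$$H_0:=[\operatorname{col}(\chi,\hat\zeta)]^\top,\qquad H_1:=[\operatorname{col}(\chi,\hat\zeta,u)]^\top.$$

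In the SISO case, [5, Alg. 2] computes a stabilizer from any solution $Q$ of
$$\dot H_0Q+Q^\top\dot H_0^\top\prec0,\qquad H_0Q=Q^\top H_0^\top\succ0,\tag{3}$$
where $\dot H_0$ collects the samples of $\dot\chi$ and $\dot{\hat\zeta}$. Full row rank of $H_1$ is the excitation condition that makes (3) feasible [5, Thm. 2]. See [6, Sec. IV] for the multivariable version and for nonuniform instants. Full row rank of $H_0$ is necessary for (3).

The state-feedback design [5, Alg. 1] omits the row of $\chi$. Since the first column of $H_0$ is then $\operatorname{col}(1,0)$, this omission lowers the rank of $H_0$ by exactly one. Hence that LMI is also infeasible if $H_0$ lacks full row rank, and it is feasible if $H_1$ has full row rank.

**Definition 1.** For $\kappa\in\{0,1\}$, an experiment is *$H_\kappa$-universal* if $H_\kappa$ has full row rank for every plant satisfying Assumption 1 and every $x(0)$.

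We ask how small $N$ can be in a universal experiment. The answer involves
$$L:=n+\nu,\qquad N_\kappa:=(m+1)L+n+\kappa m.\tag{4}$$
In the SISO case, $N_0=5n$ and $N_1=5n+1$.

A *multisine* is an input $u(t)=\operatorname{Re}\sum_{j=1}^Ja_je^{\mathrm i\omega_jt}$ with $a_j\in\mathbb C^m$ and distinct $\omega_j>0$. Those with $\omega_j=j\pi/T$ form the space $\mathcal U_J$. A multisine is *rich of order $d$* if $P(D)u\not\equiv0$ for every nonzero real polynomial row $P$ of degree less than $d$. A scalar multisine with $J$ nonzero amplitudes is rich of order $2J$.

We use two classical facts.

- **(F1)** A nonzero solution of a homogeneous constant-coefficient differential equation of order $d$ with real characteristic roots has fewer than $d$ real zeros [15, Part V].
- **(F2)** (Kronecker [16, Ch. 23].) Let the schedule be incommensurate and $|w_1|=\dots=|w_{N-1}|=1$. Then there is a sequence $\omega\to+\infty$ along which $e^{\mathrm i\omega t_l}\to w_l$ for all $l\ge1$.

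## III. Responses Hidden by the Samples

For $\mu\in\mathbb C$, define
$$f_\mu(t):=\int_0^te^{\mu(t-\tau)}u(\tau)\,\mathrm d\tau,\qquad e(\mu):=[e^{\mu t}],\qquad M(\mu):=\big(\,e(\mu)\ \ [f_\mu]\,\big).$$
The matrix $M(\mu)$ is entire in $\mu$. For $c=\operatorname{col}(\xi,b)$, the vector $M(\mu)c$ contains the samples of the *mode*
$$\dot w=\mu w+b^\top u,\qquad w(0)=\xi.\tag{5}$$
We call $c$ *actuated* if $b\ne0$.

Let $\Delta:=\operatorname{diag}(t_0,\dots,t_{N-1})$, so that $e'(\mu)=\Delta e(\mu)$. By (F1) applied in the variable $\mu$, a proper subspace of $\mathbb R^N$ contains $e(\mu)$ for only finitely many real $\mu$.

### A. Real Modes

Fix a subspace $V\subseteq\mathbb R^N$. A *relation* for $\mu=(\mu_1,\dots,\mu_k)\in\mathbb R^k$ is a tuple $c=(c_1,\dots,c_k)$ of real vectors with $\sum_iM(\mu_i)c_i\in V$. We call $\mu$ *free modulo $V$* if its only relation is $c=0$. The empty tuple is free.

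**Lemma 1.** If no $k$-tuple is free modulo $V$, then a.e. $\mu\in\mathbb R^k$ has a relation in which every $c_i$ is actuated.

*Proof.* Let $j\le k$ be the least integer such that no $j$-tuple is free. Then a.e. $(\mu_1,\dots,\mu_{j-1})$ is free. Fix such a tuple and set $W:=V+\sum_{i<j}\operatorname{im}M(\mu_i)$.

If $W=\mathbb R^N$, any $c_j$ extends to a relation. Otherwise $e(\mu_j)\notin W$ for a.e. $\mu_j$. A nonzero relation exists, and it has $c_j\neq0$ by freeness. Since $e(\mu_j)\notin W$, this $c_j$ is actuated.

By permuting indices, for a.e. $\mu\in\mathbb R^k$ and each $i$ there is a relation with $c_i$ actuated. The relations form a vector space, which is not a finite union of proper subspaces. □

The next lemma shows that, in the opposite case, each pole contributes one dimension of its own. Define
$$S_V(\mu,c):=V+\sum_{i=1}^k\operatorname{im}M(\mu_i)+\sum_{i=1}^k\mathbb R\,M'(\mu_i)c_i.\tag{6}$$
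The proof adapts the classical tangent-space argument for secant varieties of curves; see [17].

**Lemma 2.** If some $k$-tuple is free modulo $V$, then for a.e. $(\mu,c)$,
$$\dim S_V(\mu,c)=\min\{N,\ \dim V+(m+2)k\}.$$

*Proof.* Let $S_j$ be (6) with the last sum restricted to $i\le j$, and let $d_j$ be its maximal dimension. Then $d_0=\dim V+(m+1)k$ and $d_{j-1}\le d_j\le d_{j-1}+1$. It suffices to show that $d_j=d_{j-1}$ implies $d_{j-1}=N$.

Take a point where $\dim S_{j-1}=d_{j-1}$, and vary only $\mu_j$ in a small interval. Since $d_j=d_{j-1}$ and $c_j$ is arbitrary, $\operatorname{im}M'(\mu_j)\subseteq S_{j-1}$ throughout the interval.

The only generators of $S_{j-1}$ that depend on $\mu_j$ are the columns of $M(\mu_j)$. Hence a basis $G(\mu_j)$ selected among the generators satisfies $G'=GR$ for a continuous matrix $R$. It follows that $\operatorname{im}G$ is constant. This subspace contains $e(\mu_j)$ for a whole interval of values, so it equals $\mathbb R^N$. □

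### B. One Resonant Mode

We now cancel the real modes with one complex pair. The construction has three ingredients:

- At high frequency, the sampled phases of an oscillation can be assigned almost freely, which gives an approximate cancellation.
- The signs of these phases can be chosen so that the cancellation is a regular zero of a limit map.
- A regular zero survives small perturbations, which gives exact cancellation at a finite frequency.

**Lemma 3.** Let the schedule be incommensurate, and define $W$ in one of two ways:

(a) $W:=V$, with $u$ arbitrary.

(b) $W:=V+\operatorname{im}[u^{(\kappa)}]+\operatorname{im}[u^{(\kappa+1)}]$, where $u$ is smooth, $\kappa\in\{0,1\}$, and $\operatorname{im}[u]\subseteq V$ if $\kappa=1$.

Suppose that $S_W(\mu,c)+\mathbb R\Delta w$ has codimension at most two for some $w\in W$ and some $(\mu,c)$. Let $\mathcal O$ be any nonempty open set of pairs $(\mu,c)$, and let $I$ be any nonempty open interval. Then there exist $(\mu,c)\in\mathcal O$, a nonreal $\mu_0$ with $\operatorname{Re}\mu_0\in I$, and an actuated $c_0\in\mathbb C^{m+1}$ such that
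$$\operatorname{Re}\big(M(\mu_0)c_0\big)+\sum_{i=1}^kM(\mu_i)c_i\in V.\tag{7}$$

*Proof. Step 1: base point.* By analyticity, the codimension hypothesis holds at some $(\mu,c)\in\mathcal O$. For $\theta=(\mu,c,v,\alpha,\beta)$ with $v\in V$ and $\alpha,\beta\in\mathbb R^m$, let
$$\Phi(\theta):=\sum_iM(\mu_i)c_i+v+[u^{(\kappa)}]\alpha+[u^{(\kappa+1)}]\beta.$$
In case (a), the variables $\alpha,\beta$ and the last two terms are omitted.

We have $\operatorname{im}\Phi'(\theta)=S_W(\mu,c)$. If $\Delta w\notin S_W(\mu,c)$, then $\Delta\Phi(\theta)\notin S_W(\mu,c)$ on a nonempty open set of $(v,\alpha,\beta)$. In either case we can fix $\theta^*$, with $(\alpha,\beta)\ne0$ in case (b), such that
$$S:=\operatorname{im}\Phi'(\theta^*)+\mathbb R\Delta\eta,\qquad\eta:=\Phi(\theta^*),$$
has codimension at most two.

*Step 2: phases.* Take $\sigma\in I$ and $\rho>\max_l|\eta_l|e^{-\sigma t_l}$. Set
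$$\psi_l:=\varepsilon_l\sqrt{\rho^2e^{2\sigma t_l}-\eta_l^2}\ne0,\qquad\varepsilon_l\in\{-1,1\}.$$
Choose independent vectors $g,h\in\mathbb R^N$ whose span contains $S^\perp$. Then
$$\det\begin{bmatrix}g^\top\psi&g^\top\Delta\psi\\h^\top\psi&h^\top\Delta\psi\end{bmatrix}=\sum_{j<l}(t_l-t_j)(g_jh_l-g_lh_j)\psi_j\psi_l.$$
Some coefficient on the right is nonzero, and the functions $\varepsilon_j\varepsilon_l$ are linearly independent on $\{-1,1\}^N$. Hence the signs can be chosen so that the determinant is nonzero. This gives
$$S+\mathbb R\psi+\mathbb R\Delta\psi=\mathbb R^N.\tag{8}$$

Let $z:=-\eta+\mathrm i\psi$ and, for $\gamma,\delta\in\mathbb C$, define
$$\Psi(\theta,\gamma,\delta):=\Phi(\theta)+\operatorname{Re}\big((1+\gamma)e^{\delta\Delta}z\big).$$
This map vanishes at $(\theta^*,0,0)$. Its derivatives there with respect to $\gamma$ and $\delta$ span $\eta,\psi,\Delta\eta,\Delta\psi$. By (8), its derivative is onto.

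*Step 3: forced response.* Put $\mu_0:=\sigma+\mathrm i\omega+\delta$ and let $\omega\to\infty$. By the Riemann–Lebesgue lemma, the convolution of $e^{\mu_0t}$ with a fixed integrable function tends to zero at each $t_l$, uniformly for bounded $\delta$.

In case (a), fix any $b_0\ne0$ and take $w_\omega:=b_0^\top f_{\mu_0}$. Then $[w_\omega]\to0$.

In case (b), take $b_0:=-\mu_0^{\kappa+1}(\alpha+\mathrm i\omega\beta)$ and
$$w_\omega:=(\alpha+\mathrm i\omega\beta)^\top\Big(\kappa\mu_0u+u^{(\kappa)}+\frac{u^{(\kappa+1)}}{\mu_0}-\frac1{\mu_0}\int_0^te^{\mu_0(t-\tau)}u^{(\kappa+2)}(\tau)\,\mathrm d\tau\Big).$$
Differentiation shows that $\dot w_\omega=\mu_0w_\omega+b_0^\top u$. The term $\kappa\mu_0u$ contributes a vector $v_\omega\in V$ to $\operatorname{Re}[w_\omega]$. Since $(\alpha+\mathrm i\omega\beta)/\mu_0\to\beta$,
$$\operatorname{Re}[w_\omega]-v_\omega\to[u^{(\kappa)}]\alpha+[u^{(\kappa+1)}]\beta$$
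uniformly on compact parameter sets. In case (a), set $v_\omega:=0$.

*Step 4: exact cancellation.* Define the continuous maps
$$\Psi_\omega(\theta,\gamma,\delta):=\sum_iM(\mu_i)c_i+v-v_\omega+\operatorname{Re}\big([w_\omega]+(1+\gamma)z_0e(\mu_0)\big).$$
The numbers $z_le^{-\sigma t_l}/z_0$ have modulus one, and the one with $l=0$ equals one. By (F2), $e^{\mathrm i\omega t_l}$ converges to these numbers along a sequence $\omega\to\infty$. Along it, $\Psi_\omega\to\Psi$ uniformly on compact sets.

Since its derivative is onto, $\Psi$ has a continuous local right inverse $\iota$ with $\iota(0)=(\theta^*,0,0)$. Restrict $\iota$ to a closed ball centered at zero, of arbitrarily small radius $\epsilon$. For large $\omega$ in the sequence,
$$|r-\Psi_\omega(\iota(r))|<\epsilon\qquad\text{whenever }|r|\le\epsilon.\tag{9}$$
Brouwer's theorem gives a fixed point of $r\mapsto r-\Psi_\omega(\iota(r))$, and hence a zero of $\Psi_\omega$. This zero yields (7). For small $\epsilon$ and large $\omega$, we have $(\mu,c)\in\mathcal O$, $\operatorname{Re}\mu_0\in I$, $\operatorname{Im}\mu_0>0$, and $b_0\ne0$. □

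### C. Multisine Inputs

Fix a real monic polynomial $\phi$ and integers $q,d\ge1$. An experiment with smooth input *hides a response of type $(\phi,q,d)$* if
$$a(D)\phi(D)g=P(D)u,\qquad[g]=0,\tag{10}$$
for some real function $g$, some real monic $a$ of degree $q$, and some nonzero real polynomial row $P$ of degree less than $d$. The following parameter count uses the arguments of [13], [14].

**Lemma 4.** Let $N\ge2q+\deg\phi+md$. No response of type $(\phi,q,d)$ is hidden in either of these cases:

1. every schedule, every $J\ge dN$, and a.e. $u\in\mathcal U_J$;
2. every multisine that is rich of order $d$, and a.e. schedule.

*Proof.* Normalize the coefficient vector of $P$ to unit length. The solutions of the differential equation in (10) are then parameterized smoothly by $u$ and by $\vartheta=(a,P,\text{initial data})$. The parameter $\vartheta$ ranges over a manifold of dimension $2q+\deg\phi+md-1<N$.

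1) Fix $a$ and $P$, and let $P_i$ be a nonzero entry of $P$. It has fewer than $d$ roots, so it does not vanish at $\mathrm i\omega_j$ for some $N$ consecutive indices $j\le J$. The nodes $e^{\mathrm i\pi t_l/T}$ are distinct. By the Vandermonde determinant, any vector in $\mathbb R^N$ equals $[g]$ for a multisine $g$ with these $N$ frequencies. This $g$ solves the differential equation for a suitable input in $\mathcal U_J$ that uses only channel $i$.

The map $(u,\vartheta)\mapsto[g]$ is linear in $u$ and the initial data jointly, so it is a submersion. Its zero set is therefore a manifold of dimension less than $\dim\mathcal U_J$, and it projects to a null subset of $\mathcal U_J$.

2) The constraint $g(0)=0$ leaves fewer than $N-1$ parameters in $\vartheta$. By richness, $g$ is a nonzero analytic function, so each zero $t_l$ has finite order $j_l$. For fixed orders, the conditions
$$g^{(j_l-1)}(t_l)=0,\qquad g^{(j_l)}(t_l)\ne0,\qquad l=1,\dots,N-1,$$
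define a manifold in $(\vartheta,t_1,\dots,t_{N-1})$ of dimension less than $N-1$. The projections of these countably many manifolds form a null set of schedules. □

The last lemma of this section verifies the hypothesis of Lemma 3(b).

**Lemma 5.** Let $\rho_1,\dots,\rho_k$ be distinct real numbers, and let $k,h\ge1$. Form a matrix from the samples of
$$e^{\rho_it},\quad te^{\rho_it},\quad f_{\rho_i}\quad(i=1,\dots,k),\qquad u,\dot u,\dots,u^{(h-1)},\tag{11}$$
where any of the functions $te^{\rho_it}$ may be omitted. This matrix has full rank in either of these cases:

1. every schedule, every sufficiently large $J$, and a.e. $u\in\mathcal U_J$;
2. every multisine that is rich of order $k+h$, and a.e. schedule.

In case 2), the function $tu_1(t)$ may be added to (11).

*Proof.* 1) The entries of $f_{\rho_i}(t_l)$ for $l\ge1$, and of $u^{(j)}(t_l)$ for $l\ge0$, are independent linear functionals of a smooth input. Indeed, test a vanishing combination on inputs supported between consecutive instants, starting from the last interval. This eliminates the integral terms, and Hermite interpolation eliminates the others.

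The columns that depend on $u$ can thus be assigned freely, except that those of $[f_{\rho_i}]$ start with zero. The remaining columns have full rank by (F1), and $e(\rho_1)$ starts with one. Hence some smooth input gives full rank.

Extend this input to a smooth $2T$-periodic function with zero mean. Its Fourier sums converge with all derivatives. For large $J$, a maximal minor is therefore a nonzero polynomial on $\mathcal U_J$.

2) Apply $\prod_i(D-\rho_i)$ to a vanishing linear combination of (11) and $tu_1$. The result is a sum of real exponentials, a multisine, and $t$ times a multisine. These three parts vanish separately. Hence the coefficients of $tu_1$ and of the $te^{\rho_it}$ are zero.

What remains is $P(D)u=0$ with $\deg P<k+h$, so $P=0$. By uniqueness of partial fractions, the coefficients of the $f_{\rho_i}$ and $u^{(j)}$ vanish. Those of the $e^{\rho_it}$ then vanish too.

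The functions are thus analytic and linearly independent. The row at $t_0=0$ is nonzero, so full rank holds for some schedule, and hence for a.e. schedule. □

## IV. Sample Limits for Filtered Data

### A. Structure of the Batches

Let $\phi(s):=\det(sI-\Lambda)$. Let $V_\kappa$ be spanned by the columns of $[\chi]$ and $[\zeta_u]$, together with those of $[u]$ if $\kappa=1$. This subspace does not depend on the plant. The entries of $\zeta_u$ are nonzero multiples of those of the $f_{-\lambda_j}$.

**Lemma 6.** Under Assumption 1:

1. If $\phi(A)$ is nonsingular and $[hx]\in V_\kappa$ for a nonzero row $h$, then $H_\kappa$ lacks full row rank.
2. If $u$ is smooth, $N\ge\nu$, and $H_\kappa$ lacks full row rank, then a response of type $(\phi,n,L+\kappa)$ is hidden.

*Proof.* Extend $u$ by zero, and use capital letters for Laplace transforms. Let $x_{\rm f}$ have transform $X/\phi$. The signal $\zeta_y$ is an invertible linear transformation of the signals with transforms $s^jY/\phi$, $0\le j<\nu$. Moreover,
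$$s^jX=A^jX+\sum_{i<j}s^{j-1-i}A^i\big(BU+x(0)\big).\tag{12}$$
For $j\le\nu$, the last sum divided by $\phi$ is the transform of a linear combination of $\zeta_u$ and $\chi$. By Assumption 1, $\operatorname{col}(\chi,\hat\zeta)$ is therefore an invertible linear transformation of $\operatorname{col}(\chi,\zeta_u,x_{\rm f})$.

1) By (12), $x-\phi(A)x_{\rm f}$ is a linear combination of $\zeta_u$ and $\chi$. Thus $x_{\rm f}$ can be replaced by $x$, and the claim follows.

2) Some nontrivial combination
$$g=hx_{\rm f}+\gamma^\top\zeta_u+\alpha^\top\chi+r^\top u$$
vanishes at all instants, with $r=0$ if $\kappa=0$. Let $a(s):=\det(sI-A)$, and let $\Gamma/\phi$ be the transfer matrix from $u$ to $\gamma^\top\zeta_u$. Then (10) holds with
$$P=h\operatorname{adj}(sI-A)B+a\,(\Gamma+\phi r^\top),\qquad\deg P<L+\kappa.$$
Suppose that $P=0$. Then $h(sI-A)^{-1}B$ is both polynomial and strictly proper, so $h=0$ by controllability. It follows that $r=0$ and $\gamma=0$. Finally, (F1) gives $\alpha=0$, a contradiction. □

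We can now turn relations into plants. Suppose that actuated modes (5) have distinct eigenvalues, none equal to a $-\lambda_j$, and total real order $n$. A complex mode contributes the states $\operatorname{Re}w$ and $\operatorname{Im}w$. Let $hx$ be the sum of the real parts of the modes.

The resulting pair $(A,B)$ is controllable and $(h,A)$ is observable. Hence
$$C:=\operatorname{col}\big(h,hA^\nu,\dots,hA^{(p-1)\nu}\big)\tag{13}$$
satisfies Assumption 1. If $\nu=1$, a change of coordinates gives $C=I_n$. By Lemma 6, $H_\kappa$ lacks full row rank for this plant whenever $[hx]\in V_\kappa$.

### B. Lower and Upper Bounds

The first theorem allows the input and the filter to be tailored to the schedule.

**Theorem 1.** Let the schedule be incommensurate, let $\kappa\in\{0,1\}$, and suppose that
$$N<N_\kappa-2m.$$
Then, for every integrable input and every tuning of (2), there are a plant satisfying Assumption 1 and an initial state for which $H_\kappa$ lacks full row rank. For $\kappa=0$, LMI (3) is therefore infeasible. The plant can be chosen with at most one pair of nonreal eigenvalues, and with all real parts in any prescribed nonempty open interval $I$.

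*Proof.* Write $V=V_\kappa$. If its generating columns are dependent, every plant fails. Otherwise $\dim V=(m+1)\nu+\kappa m$.

If no $(n-1)$-tuple is free modulo $V$, then no $n$-tuple is free. Lemma 1 and (13) give a failing plant with real eigenvalues in $I$.

Suppose now that some $(n-1)$-tuple is free, so that $V\ne\mathbb R^N$. The vector $e(-\lambda_1)\in V$ has no zero entry, and its images under the powers of $\Delta$ span $\mathbb R^N$. Hence there is $w\in V$ with $\Delta w\notin V$.

Some $(n-2)$-tuple is free modulo $V':=V+\mathbb R\Delta w$. To see this, consider the direct sum $V\oplus\bigoplus_{i=1}^{n-1}\operatorname{im}M(\mu_i)$ of the free tuple. If it does not contain $\Delta w$, delete any index. Otherwise, delete an index at which $\Delta w$ has a nonzero component.

Lemma 2 applied to $V'$ gives, for a.e. $(\mu,c)$ with $k=n-2$,
$$\dim\big(S_V(\mu,c)+\mathbb R\Delta w\big)=\min\{N,\ N_\kappa-2m-3\}\ge N-2.$$
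Apply Lemma 3(a), with $\mathcal O$ requiring actuated $c_i$ and distinct $\mu_i\in I\setminus\{-\lambda_1,\dots,-\lambda_\nu\}$. Then (7) and (13) give the plant. □

The second theorem shows that $N_\kappa$ samples suffice for every schedule, and identifies cases in which this number is exact.

**Theorem 2.** Fix the tuning of (2) and $\kappa\in\{0,1\}$. Then:

1. If $N\ge N_\kappa$, then for every schedule and every $J\ge(L+\kappa)N$, a.e. $u\in\mathcal U_J$ gives an $H_\kappa$-universal experiment.
2. If $N<N_\kappa$, then for every incommensurate schedule and all sufficiently large $J$, a.e. $u\in\mathcal U_J$ gives an experiment that is not $H_\kappa$-universal.
3. For every multisine that is rich of order $L+\kappa$ and a.e. schedule, the experiment is $H_\kappa$-universal if and only if $N\ge N_\kappa$.

*Proof.* Since $N_\kappa=2n+\nu+m(L+\kappa)$, item 1) and the sufficiency in 3) follow from Lemmas 4 and 6.

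Let $N<N_\kappa$. Fix distinct real numbers $\mu_1,\dots,\mu_{n-2}$ different from the $-\lambda_j$. Apply Lemma 5 with $h=\kappa+2$ to the $L-2$ numbers $-\lambda_j$ and $\mu_i$, omitting $te^{-\lambda_jt}$ for $j\ge2$. The resulting matrix has $N_\kappa-3$ columns and full rank in the settings of 2) and 3).

Its image is $S_W(\mu,c)+\mathbb R\Delta e(-\lambda_1)$, where $c_i=\operatorname{col}(1,0)$ and $W$ is as in Lemma 3(b) with $V=V_\kappa$. This image has codimension at most two. Lemma 3(b) and (13) give a failing plant, as in Theorem 1. □

**Remark 1.** The failures in Theorem 2 do not require exact irrationality. Parameterize $v$ by the generating columns of $V_\kappa$. For fixed $u$ and $\omega$, the map $\Psi_\omega$ is then continuous in the schedule. Since (9) is strict, failure persists for all sufficiently close schedules, including rational ones.

**Remark 2.** The resonant mode is essential. Take distinct nonzero real numbers $\rho_i$ and the input
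$$u_j(t)=\sum_{i=1}^{m(L+1)}\rho_i^{(j-1)(L+1)}e^{\rho_it},\qquad j=1,\dots,m.$$
Then $P(D)u\not\equiv0$ for every nonzero $P$ of degree at most $L$. If $A$ has real spectrum, the function $g$ in Lemma 6 has fewer than $L+m(L+1)=N_1-n$ zeros by (F1). Thus any $N_1-n$ instants suffice for such plants. In the SISO case with incommensurate instants, admitting one complex pair raises the count from at most $4n+1$ to at least $5n-1$.

## V. Sample Limits for Output Data

Theorems 1 and 2 concern the batches of [5]. We now let $m=p=1$ and consider arbitrary methods that know the whole input but only the unfiltered samples $[y]$.

An experiment is *identifying* if $[y]$ always determines the transfer function among minimal plants of order $n$ with unknown initial state. A stabilizer can then be designed. An experiment is *ambiguous* if two such plants, with suitable initial states, give the same $[y]$ and no proper finite-dimensional linear time-invariant controller stabilizes both. In that case no method can guarantee a stabilizer of this kind.

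**Theorem 3.** Let $n\ge2$. Then:

1. If $N<6n-3$ and the schedule is incommensurate, the experiment is ambiguous for every integrable input.
2. If $N\ge6n$, then for every schedule and every $J\ge2nN$, a.e. $u\in\mathcal U_J$ gives an identifying experiment.
3. For every multisine with at least $n$ nonzero amplitudes and a.e. schedule, the experiment is ambiguous if $N<6n$ and identifying if $N\ge6n$.

*Proof.* If two plants have equal samples and different transfer functions, the difference of their outputs is a hidden response of type $(1,2n,2n)$. Lemma 4 therefore gives both identification claims.

For the ambiguity claims, take $V=\{0\}$. We first find actuated modes of total order $2n$, with distinct eigenvalues, whose summed samples vanish. We require all real eigenvalues to be positive, and the two largest to have $b_i>0$.

In case 1), suppose that some $(2n-2)$-tuple is free. Lemma 2 gives $\dim S_V=\min\{N,6n-6\}\ge N-2$. Lemma 3(a) then applies with $w=0$ and with $\mathcal O$ requiring distinct $\mu_i>0$ and $b_i>0$.

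If no such tuple is free, choose generic $0<\mu_1<\dots<\mu_{2n}$. Apply Lemma 1 twice, once omitting $\mu_{2n}$ and once omitting $\mu_{2n-1}$. Combining the two relations assigns $b_{2n-1}$ and $b_{2n}$ independently. Generic positive values leave every other $b_i$ nonzero.

In case 3), apply Lemma 5 with $k=2n-2$ and $h=2$, including $tu$. The matrix has $6n-3$ columns and full rank. For $N<6n$, Lemma 3(b) applies with $\kappa=0$, $w=[u]$, and the same $\mathcal O$.

Now split the modes into two groups of order $n$, and reverse the sign of the output of the second group. This gives minimal plants $G_1,G_2$ with equal samples and monic denominators $a_1,a_2$.

The function $G_1-G_2$ has positive residues at its two largest real poles. It therefore vanishes at some $s_0>0$ between them. Exactly one real pole exceeds $s_0$, so $a_1(s_0)a_2(s_0)<0$.

We finish with the parity argument of simultaneous stabilization [18]. Consider a controller with monic characteristic polynomial $d_{\rm c}$ and transfer function $n_{\rm c}/d_{\rm c}$. The closed-loop characteristic polynomials $a_j(d_{\rm c}-G_jn_{\rm c})$ are monic. Their product at $s_0$ equals
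$$a_1(s_0)a_2(s_0)\big(d_{\rm c}(s_0)-G_1(s_0)n_{\rm c}(s_0)\big)^2\le0.$$
A monic Hurwitz polynomial is positive at $s_0$, so at least one closed loop is unstable. □

**Remark 3.** A SISO plant and its initial state have $r=3n$ parameters. Item 3) shows that the general bound $2r+1$ of [14] is tight within one sample already for linear plants under random sampling.

## VI. Examples

We evaluate Theorem 2, item 3), for the inputs used in [5]. Suppose that the nonzero sampling instants are perturbed by a random jitter that has a joint density and may be arbitrarily small. The conclusions below hold with probability one.

### A. Input-State Data

Here $n=4$, $m=2$, and $\nu=1$, so $N_0=19$ and $N_1=21$. Each input channel carries four sinusoids, and the eight frequencies are distinct. The input is therefore rich of order $8$.

The rank condition in [5] involves $8$ rows, and the experiment uses $15$ samples. Nevertheless, for any $N\le18$, some controllable fourth-order plant and initial state make the LMI infeasible. With $21$ samples, the design succeeds for all of them.

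### B. Input-Output Data

Here $n=3$ and the input has four sinusoids, so $N_0=15$ and $N_1=16$. The matrix $H_1$ has $10$ rows, but exactly $16$ samples are needed to guarantee its full row rank. The $20$ samples used in [5] therefore suffice for every minimal third-order plant, regardless of its bandwidth.

## VII. Conclusion

For the SISO design of [5], $5n+1$ samples guarantee excitation at any schedule with a suitable multisine. At incommensurate schedules, this number is exact for generic multisines with enough harmonics, and no input can lower it below $5n-1$. Whether a specially designed input can save the remaining one or two samples, or up to $2m$ in general, is not settled here.

These are worst-case results for exact data and experiments fixed in advance. They give no estimate of conditioning and no bound on the frequency of the resonant mode. A natural next question is how the count grows from $N_1-n$ to $N_1$ as a known bound on that frequency increases.
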